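# The Price of Sparsity in Private Continual Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mechanisms for continual counting are built from factorizations $A=LR$ of the $T\times T$ prefix-sum matrix. The smooth binary mechanism of Andersson and Pagh has $O(\log T)$ nonzeros in each row of $L$ and each column of $R$, but its variance is about five times that of the best dense factorizations. We ask how much of this loss is forced by sparsity. We show that $\Theta(\log T\cdot\log(1/\varepsilon))$ nonzeros per row and column are necessary and sufficient to come within a factor $1+\varepsilon$ of the optimal error, for all small $\varepsilon\ge10/\ln T$. Earlier constructions give $e^{O(1/\varepsilon)}\log T$. The lower bound allows arbitrary real entries, supports and inner dimension. We also show that the optimal leading constant is out of reach if even one of the factors is $O(\log T)$-sparse. The lower bounds rest on an exact identity, which expresses the excess error as the distance between the columns of $L$ and the Hilbert transforms of the rows of $R$.

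## 1 Introduction

A service that publishes a running count of sensitive events must protect each event across all of its releases. In *continual counting* (Dwork et al., 2010; Chan et al., 2011), bits $x_1,\dots,x_T$ arrive one at a time, and a differentially private estimate of $x_1+\dots+x_t$ is due at each time $t$.

The standard approach writes the lower triangular all-1s matrix as $A=LR$. It adds noise to the counters $Rx$ and combines the noisy counters using $L$. Call the factorization *$s$-sparse* if every row of $L$ and every column of $R$ has at most $s$ nonzeros. Then an input changes at most $s$ counters, and a query reads at most $s$ counters, in whatever order the operations arrive. This is what lets the binary mechanism double as a data structure.

Andersson and Pagh (2023) reduced the variance of the binary mechanism by a factor of about 4 while keeping it $O(\log T)$-sparse. Their table of mechanisms records a "matrix type" for each one. Every sparse entry has leading constant at least $0.25$, and the others have the optimal constant $(\ln 2/\pi)^2\approx0.0487$. We ask whether this pattern is necessary: *how accurate can a sparse factorization be?*

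### 1.1 Our contributions

Under $\rho$-zCDP the best factorizations have variance $(1+o(1))V$, where
$$V=\frac1{2\rho}\Big(\frac{\ln T}{\pi}\Big)^2 .$$
We call a factorization *$\varepsilon$-optimal* if its variance, averaged over the $T$ outputs, is at most $(1+\varepsilon)^2V$. Our first result is that sparse factorizations come arbitrarily close to $V$, even at the worst time step.

**Theorem 1.1 (Filtered Binary Mechanism).** *For $\rho>0$, $T\ge2$ and $0<\varepsilon\le1/2$, there is an explicit $O(\log T\cdot\log(1/\varepsilon))$-sparse factorization whose $\rho$-zCDP mechanism $\mathcal M$ satisfies*
$$\operatorname{Var}[\mathcal M(t)]\le\frac1{2\rho}\Big((1+\varepsilon)\frac{\ln T}{\pi}+\frac32\Big)^2 .$$
*The error has the same distribution for all $1\le t\le T$.*

The dependence on $\varepsilon$ is best possible. Write $\operatorname{nnz}$ for the number of nonzero entries.

**Theorem 1.2 (Two sparse factors).** *For every $\xi>0$ there are $\varepsilon_0,T_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $T\ge T_0$, every $\varepsilon$-optimal factorization has*
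$$\operatorname{nnz}(L)+\operatorname{nnz}(R)\ge\Big(\frac2{\pi^2}-\xi\Big)\,T\ln T\,\ln\frac1\varepsilon .$$

One could try to avoid this bound by decoding sparse counters with a dense least-squares estimator, as Honaker (2015) does. This cannot reach the optimal constant either.

**Theorem 1.3 (One sparse factor).** *There is an absolute constant $C$ such that the following holds for $c\ge1$ and $T\ge\exp(Cc^2)$. If an $\varepsilon$-optimal factorization has $\min\{\operatorname{nnz}(L),\operatorname{nnz}(R)\}\le cT\ln T$, then $\varepsilon\ge\exp(-\exp(Cc^2))$.*

For large $T$, the theorems have three immediate consequences.

- For $10/\ln T\le\varepsilon\le\varepsilon_0$, the least sparsity of an $\varepsilon$-optimal factorization is $\Theta(\log T\log(1/\varepsilon))$. For the upper bound, apply Theorem 1.1 with $\varepsilon/2$.
- For any constant $K\ge2$, the least sparsity giving variance at most $\frac1{2\rho}(\frac{\ln T}\pi+K)^2$ is $\Theta(\log T\log\log T)$.
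- Variance $(1+o(1))V$ is possible with sparsity $s(T)$ if and only if $s(T)/\log T\to\infty$. This remains true if only one factor has to be sparse.

| Mechanism | $\operatorname{Var}[\mathcal M(t)]\cdot2\rho/\log_2^2T$ | Sparsity |
|---|---|---|
| Binary | $1$ | $O(\log T)$ |
| Smooth binary | $0.25$ | $O(\log T)$ |
| Square root (Henzinger et al., 2023) | $0.0487$ | $T$ |
| Recursion of Dvijotham et al. (2024) | $0.0487\,(1+\varepsilon)^2$ | $e^{O(1/\varepsilon)}\log T$ |
| **Our mechanism** | $0.0487\,(1+\varepsilon)^2$ | $O(\log(1/\varepsilon)\log T)$ |
| **Our lower bound** | $0.0487\,(1+\varepsilon)^2$ | $\Omega(\log(1/\varepsilon)\log T)$ |

*Table 1: Leading constants as $T\to\infty$. The fourth row is derived in Section 1.2.*

**Sketch of technical ideas.** The binary mechanism halves the stream by adding neighboring pairs, and then recurses. We replace the pair sum by a low-pass filter of length $O(m)$. The filter is chosen so that an asymptotically optimal dense noise covariance is a fixed point of the recursion, up to an error $e^{-\Omega(m)}$. The error in the factorization itself is exactly banded, so it can be corrected sparsely.

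For the lower bounds, we show that the columns of a near-optimal $L$ are close to the Hilbert transforms of the rows of $R$. If a function and its Hilbert transform both nearly vanish outside a set of measure $s$, then the function has almost no energy at frequencies below about $\log(1/\varepsilon)/s$. But the frequencies below $\Omega$ require about $T\Omega/\pi$ counters. So at every scale, the supports must be larger than in a tree by a factor of order $\log(1/\varepsilon)$.

**Limitations.** The constant in Theorem 1.1 is large and does not match the one in Theorem 1.2. We make no claim about practical values of $T$. Theorem 1.3 identifies the threshold $\log T$, but its dependence on $c$ is far from our upper bound. The lower bounds concern sparsity, and do not limit the time needed to sample the noise by other means.

### 1.2 Related work

The factorization framework is due to Li et al. (2015). The optimal value of $\|L\|_{2\to\infty}\|R\|_{1\to2}$ is $\frac{\ln T}\pi+O(1)$ (Mathias, 1993). Explicit factorizations attaining this appear in Fichtenberger et al. (2023), Henzinger et al. (2023) and Henzinger and Upadhyay (2024). Henzinger et al. (2027) determine the additive term to be $0.7019\ldots$ for both mean and maximum error. All of these factorizations are dense.

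The closest upper bound is the recursion of Dvijotham et al. (2024), which was designed to save space. Applied to a dense $k\times k$ factorization, it has $\lceil\log_kT\rceil$ levels. Each level contributes $\frac{\ln k}\pi+O(1)$ to the error and up to $k$ nonzeros per row and column. Taking $k=e^{O(1/\varepsilon)}$ gives the entry in Table 1.

Fredman (1982) studied sparse factorizations of $A$ without regard to noise. Arkhipov and Kalinin (2026), Lin et al. (2026) and Bhowmik and Hasan (2026) bound the order of growth of the factorization error under pure privacy. We know of no earlier lower bound that separates sparse real factorizations from the optimal Gaussian constant.

We borrow several tools. The skew-circulant form of $A$ underlies the bounds of Mathias and of Henzinger and Upadhyay. Our recursion is a pyramid scheme in the sense of Burt and Adelson (1983), with the maximally flat filters of Herrmann (1971). Selesnick (2001) designed approximate Hilbert pairs of wavelets. Testing $A$ against the Hilbert kernel goes back to Kwapień and Pełczyński (1970). Lemma 4.2 is the classical two-constants argument, as used by Havin and Jöricke (1994) for the Logvinenko–Sereda theorem. Splitting counters by support size and summing over scales is standard for depth-two circuits (Pudlák, 1994). Section 4.3 adapts the untouched-submatrix argument from matrix rigidity (Shokrollahi et al., 1997).

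## 2 Preliminaries

**Notation.** The Euclidean, $L^2$ and operator norms are all written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The largest row norm of $L$ is $\|L\|_{2\to\infty}$, and the largest column norm of $R$ is $\|R\|_{1\to2}$.

### 2.1 Factorization mechanisms

Let $A=LR$ with $L\in\mathbb R^{T\times n}$ and $R\in\mathbb R^{n\times T}$, for any $n$. Streams are neighbors if they differ in one bit, so $Rx$ has $\ell_2$-sensitivity $\Delta=\|R\|_{1\to2}$. The mechanism
$$\mathcal M_x=L(Rx+\nu)=Ax+L\nu,\qquad\nu\sim\mathcal N\big(0,\tfrac{\Delta^2}{2\rho}\big)^n,$$
is $\rho$-zCDP (Bun and Steinke, 2016). Output $t$ depends on the stream only through $x_1,\dots,x_t$. Its variance is $\Delta^2/(2\rho)$ times the squared norm of row $t$ of $L$.

Since $\|R\|_F^2\le T\Delta^2$, every $\varepsilon$-optimal factorization satisfies
$$\|L\|_F\|R\|_F\le(1+\varepsilon)\Lambda,\qquad\text{where }\Lambda=\frac{T\ln T}\pi. \tag{1}$$
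Our lower bounds use $\varepsilon$-optimality only through (1).

### 2.2 The Hilbert transform

The Hilbert transform $Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(x')}{x-x'}\,dx'$ is a skew-adjoint isometry of $L^2(\mathbb R)$ with $H^2=-I$. The Poisson kernel $\mathcal P_y(x)=\frac{y}{\pi(x^2+y^2)}$ is a probability density with Fourier transform $e^{-y|\omega|}$.

For real $f\in L^2(\mathbb R)$, the function $G=f+iHf$ is the boundary value of a function in the Hardy space of the upper half-plane. Therefore, for all $y>0$,
$$\ln|\mathcal P_y*G|\le\mathcal P_y*\ln|G| \tag{2}$$
pointwise (Garnett, 1981, Chapters II and III).

## 3 Our mechanism

We first express the binary mechanism in terms of a filter, and then change the filter.

### 3.1 The binary mechanism as a filter

Let $N$ be a power of two, and index coordinates by $0,\dots,N-1$. Let $Z=Z_N$ be the signed shift, with $Ze_t=e_{t+1}$ for $t<N-1$ and $Ze_{N-1}=-e_0$. It is orthogonal, and its eigenvalues are the roots of $z^N=-1$. For a function $f$ on these roots, $\|f(Z)\|=\max|f|$.

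Put $a(z)=1/(1-z)$, and let $J$ be the all-1s matrix. Since $Z^N=-I$,
$$B_N:=a(Z)=\tfrac12(I+Z+\dots+Z^{N-1})=A_N-\tfrac12J,$$
where $A_N$ is the $N\times N$ prefix-sum matrix. It is thus enough to factor $B_N$. We aim for both $LL^\top$ and $R^\top R$ to be close to the real symmetric matrix $M_N:=|a|(Z)$.

For $N\ge2$, define $U:\mathbb R^{N/2}\to\mathbb R^N$ by $Ue_t=e_{2t}$, and let $S=\operatorname{diag}((-1)^t)$. Then
$$UZ_{N/2}=Z^2U,\qquad UU^\top=\tfrac12(I+S),\qquad SZ=-ZS.$$
For any functions $f_1,f,f_2$ on the relevant eigenvalues, it follows that
$$f_1(Z)\,U f(Z_{N/2})U^\top f_2(Z)=\tfrac12f_1(Z)f(Z^2)\big(f_2(Z)+f_2(-Z)S\big). \tag{3}$$

A *filter* is a Laurent polynomial $p$ with real coefficients. It defines matrices $P=p(Z)U$ and $Q=U^\top p(Z)$. For $p=1+z$, identity (3) gives
$$B_N=PB_{N/2}Q+\tfrac12(I-S).$$
This is the recursion of the binary mechanism. The matrix $Q$ adds pairs, $P$ repeats each coarse prefix sum twice, and the last term supplies the unpaired element.

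### 3.2 A filtered binary mechanism

**Choosing a filter.** Fix an integer $m\ge5$, and put $\eta=e^{-m/16}$. For $|z|=1$ let
$$u=\frac{1-z}2,\qquad v=\frac{1+z}2 .$$
Then $u+v=1$, $|u|^2+|v|^2=1$ and $1-z^2=4uv$. We use three functions of $z$:

- $g=\Pr[\operatorname{Bin}(m,|u|^2)\le m/4]$, which is a polynomial of degree at most $m$ in $|u|^2=(2-z-z^{-1})/4$;
- $\sigma$, the degree-$m$ Taylor polynomial in $u$ of $\sqrt{1-u}$;
- $\tau$, the degree-$m$ Taylor polynomial in $v$ of $1/\sqrt{1-v}$.

The following elementary estimates are proved in Appendix A.

**Lemma 3.1.** *On the unit circle:*

1. *$g(z)+g(-z)\le1$, $\;g\le\frac43|v|^2$, and $1-g\le4|u|^2$.*
2. *Each of $g|u|^m$, $\sqrt{g(z)g(-z)}$ and $\sqrt{1-g}\,|v|^m$ is at most $\eta$.*
3. *$|\sigma|\le1$, $\;|v-\sigma^2|\le\frac12|u|^{m+1}$, and $|1-u\tau^2|\le|v|^{m+1}$.*

By the Fejér–Riesz theorem, $1-g^2=w(z)w(1/z)$ for a real polynomial $w$ of degree at most $2m$. Our filters are
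$$p=2g\sigma,\qquad\lambda=\frac{w(z)\,\tau}{\sqrt2},\qquad\mu=\frac{w(1/z)\,\tau}{\sqrt2}.$$
Here $p$ passes the low frequencies to the next level, and $\lambda,\mu$ factor what remains. Put $\delta=3\eta$.

**Lemma 3.2.** *For $N\ge2$, each of the following matrices has norm at most $\delta$:*
$$\begin{aligned}E_N:={}&B_N-PB_{N/2}Q-\lambda(Z)\mu(Z),\\&M_N-PM_{N/2}P^\top-\lambda(Z)\lambda(Z)^\top,\\&M_N-Q^\top M_{N/2}Q-\mu(Z)^\top\mu(Z).\end{aligned}$$
*Moreover, $E_N=f_1(Z)+f_2(Z)S$ for Laurent polynomials $f_1,f_2$ with exponents in $[-4m,4m]$.*

*Proof.* We have $a=1/(2u)$ and $\lambda\mu=(1-g^2)\tau^2/2$. By (3), $E_N=(D_1+D_2)(Z)-D_3(Z)S$, where
$$D_1=\frac{g^2(v-\sigma^2)}{2uv},\qquad D_2=\frac{(1-g^2)(1-u\tau^2)}{2u},\qquad D_3=\frac{g(z)g(-z)\sigma(z)\sigma(-z)}{2uv}.$$
At $z=1$ we have $g=\sigma=v=1$, and at $z=-1$ we have $g=0$. So each numerator vanishes at the simple zeros of its denominator, and the $D_k$ are Laurent polynomials with exponents in $[-4m,4m]$. Lemma 3.1 gives
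$$|D_1|\le\frac{\eta g}{4|v|}\le\frac\eta3,\qquad|D_2|\le\frac{\eta\sqrt{1-g}}{|u|}\le2\eta,\qquad|D_3|\le\frac{\eta\sqrt{g(z)g(-z)}}{2|uv|}\le\frac{2\eta}3 .$$
Hence $\|E_N\|\le\delta$.

For a filter $f$ we have $f(Z)^\top=\bar f(Z)$, where $\bar f$ is the pointwise conjugate. By (3), each of the other two matrices therefore has the form $D(Z)-D'(Z)S$, with $|D'|=|D_3|$ and
$$D=\frac{g^2(|v|-|\sigma|^2)}{2|uv|}+\frac{(1-g^2)(1-|u||\tau|^2)}{2|u|}.$$
The reverse triangle inequality gives $|D|\le|D_1|+|D_2|$. ∎

**The recursion.** Set $L_1=R_1=1/\sqrt2$, and
$$L_N=\begin{pmatrix}PL_{N/2}&\lambda(Z)&\sqrt\delta\,I\end{pmatrix},\qquad R_N=\begin{pmatrix}R_{N/2}Q\\\mu(Z)\\E_N/\sqrt\delta\end{pmatrix}.$$
Since $B_1=1/2$, induction gives $L_NR_N=B_N$ exactly. It remains to check that neither the number of nonzeros nor the error compounds from level to level.

**Lemma 3.3.** *Let $N=2^h\ge2$. The factorization $B_N=L_NR_N$ is $O(mh)$-sparse. Every diagonal entry of $L_NL_N^\top-M_N$ and of $R_N^\top R_N-M_N$ is at most $18m^2\delta h$.*

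*Proof.* Let $P_j$ be the product of the matrices $P$ at sizes $N,N/2,\dots,N/2^{j-1}$, with $P_0=I$. Then
$$P_j=p_j(Z_N)U_j,\qquad\text{where }p_j(z)=\prod_{k<j}p\big(z^{2^k}\big)\text{ and }U_je_t=e_{2^jt}.$$
Row $t$ of $Z_N^kU_j$ is a signed unit vector if $k\equiv t\pmod{2^j}$, and is zero otherwise. Hence $f(Z_N)U_j$ has $O(m)$ nonzeros per row whenever the exponents of $f$ have size $O(m2^j)$.

Unrolling the recursion splits $L_N$ into $2h+1$ blocks of this form. By Lemma 3.2, each block of $R_N^\top$ is a sum of at most two such matrices, up to the signs of their columns. This proves the sparsity bound.

Lemma 3.1 gives $|p(z)|+|p(-z)|\le2$. For $z$ uniform on the unit circle, we obtain
$$\mathbb E|p_j(z)|=\mathbb E\Big[\frac{|p(z)|+|p(-z)|}2\,|p_{j-1}(z^2)|\Big]\le\mathbb E|p_{j-1}(z)|\le\dots\le1.$$
So all coefficients of $p_j$ have absolute value at most 1. Its exponents lie in $[-m(2^j-1),\,2m(2^j-1)]$, and at most $3m$ of them lie in any one residue class modulo $2^j$. Every row of $P_j$ therefore has norm at most $3m$.

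By Lemma 3.2,
$$L_NL_N^\top-M_N=P\big(L_{N/2}L_{N/2}^\top-M_{N/2}\big)P^\top+F_N,\qquad\|F_N\|\le2\delta .$$
As $L_1L_1^\top=M_1$, the left side equals $\sum_{j<h}P_jF_{N/2^j}P_j^\top$. Its diagonal entries are at most $h\cdot2\delta\cdot(3m)^2$. The argument for $R_N^\top R_N$ is the same, with $p(1/z)$ in place of $p(z)$ and using $\|E_N^\top E_N/\delta\|\le\delta$. ∎

**Finishing the proof of Theorem 1.1.** Let $h=\lceil\log_2T\rceil\le3\ln T$ and $N=2^h<2T$. The matrix $M_N$ commutes with $Z$, so its diagonal is constant and equals its mean eigenvalue:
$$\frac1{2N}\sum_{k=0}^{N-1}\csc\frac{(2k+1)\pi}{2N}\le\frac1{N\sin(\pi/2N)}+\frac1{2\pi}\int_{\pi/N}^{\pi-\pi/N}\!\csc\vartheta\,d\vartheta\le\frac1{\sqrt2}+\frac1\pi\ln\frac{2N}\pi\le\frac{\ln T}\pi+1 .$$
The first inequality separates the two end terms and uses the convexity of $\csc$ for the others.

Choose $m=O(\log(1/\varepsilon))$ with $162\pi m^2e^{-m/16}\le\varepsilon$. Then $18m^2\delta h\le\varepsilon\ln T/\pi$.

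Append a column to $L_N$ and a row to $R_N$ with all entries $1/\sqrt2$, so that the product becomes $A_N$. Keep the first $T$ rows of the left factor and the first $T$ columns of the right factor. By Lemma 3.3, all their squared norms are at most $(1+\varepsilon)\frac{\ln T}\pi+\frac32$.

Finally, append a diagonal block to $L$ that raises every row norm to the maximum, and append $T$ zero rows to $R$. As Andersson and Pagh observe, such extra noise makes the errors identically distributed. It costs at most one more nonzero per row. ∎

Given the filters, the recursion also produces all $T$ noise values in $O(T\log(1/\varepsilon))$ operations, because the sizes of the levels decrease geometrically.

## 4 Lower bounds

### 4.1 Closer analysis of near-optimal factorizations

Return to indexing time by $1,\dots,T$. Let $l_i$ be column $i$ of $L$, and let $r_i$ be row $i$ of $R$, so that $A=\sum_il_ir_i^\top$. The *step function* of a vector in $\mathbb R^T$ equals its $t$-th entry on $(t-1,t]$, and vanishes outside $(0,T]$. Let $\varphi_i$ and $\psi_i$ be the step functions of $l_i$ and $r_i$, and define
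$$d_i=\|\varphi_i-H\psi_i\|=\|H\varphi_i+\psi_i\| .$$

**Proposition 4.1 (Exact excess error).** *Every factorization $A=LR$ satisfies*
$$\|L\|_F^2+\|R\|_F^2=2\Lambda+\sum_id_i^2 .$$

*Proof.* Let $\chi_t$ be the indicator of $(t-1,t]$, and let $f(k)=k\ln k$ with $f(0)=0$. Skew-adjointness gives $\langle\chi_t,H\chi_t\rangle=0$. For $k=t-s\ge1$, integration gives
$$\pi\langle\chi_t,H\chi_s\rangle=f(k+1)-2f(k)+f(k-1).$$
Therefore
$$\pi\sum_i\langle\varphi_i,H\psi_i\rangle=\pi\sum_{t\ge s}\langle\chi_t,H\chi_s\rangle=\sum_{k=1}^{T-1}(T-k)\big(f(k+1)-2f(k)+f(k-1)\big).$$
The last sum telescopes to $f(T)=T\ln T$. Now expand $\|\varphi_i-H\psi_i\|^2$ and sum over $i$. ∎

From now on assume (1) with $0<\varepsilon\le1$. Rescale the factors by reciprocal constants so that $\|L\|_F=\|R\|_F$. Then
$$\|L\|_F^2=\|R\|_F^2\le2\Lambda,\qquad\sum_id_i^2\le2\varepsilon\Lambda. \tag{4}$$

Both lower bounds use the following uncertainty principle.

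**Lemma 4.2.** *Let $F,F'\subseteq\mathbb R$ be measurable, let $y>0$ and $0<\theta<1$, and suppose that $\mathcal P_y*\mathbf 1_F\ge\theta$ on $F'$. Let $f\in L^2(\mathbb R)$ be real and vanish on $F$, with $\|Hf\|_{L^2(F)}\le d$ and $\sqrt2\|f\|\le\beta$. Then*
$$\|\mathcal P_y*f\|_{L^2(F')}\le\sqrt2\,d^\theta\beta^{1-\theta}.$$

*Proof.* The claim is trivial for $d>\beta$, and the case $d=0$ follows by taking a limit. Otherwise put $k=(\beta/d)^2\ge1$ and $G=f+iHf$. Let $\Phi$ equal $k|G|^2$ on $F$ and $|G|^2$ elsewhere. Then $\int\Phi\le kd^2+\beta^2=2\beta^2$. By (2) and Jensen's inequality, on $F'$ we have
$$\ln|\mathcal P_y*G|^2\le\mathcal P_y*\ln\Phi-\theta\ln k\le\ln(\mathcal P_y*\Phi)-\theta\ln k .$$
Exponentiating and integrating gives $\int_{F'}|\mathcal P_y*G|^2\le2\beta^2k^{-\theta}$. Finally, $\mathcal P_y*f$ is the real part of $\mathcal P_y*G$. ∎

### 4.2 Two sparse factors

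Put
$$s_i=|\operatorname{supp}l_i\cup\operatorname{supp}r_i|,\qquad\beta_i^2=2\big(\|l_i\|^2+\|r_i\|^2\big),$$
and discard any index with $s_i=0$. Regard $\mathbb R^T$ as a subspace of $\ell_2(\mathbb Z)$. For $0<\Omega\le1$, let $\Pi_\Omega$ be the orthogonal projection of $\ell_2(\mathbb Z)$ onto the frequencies $[-\Omega,\Omega]$. Its diagonal entries equal $\Omega/\pi$.

We first show that a counter with small $s_i$ and small $d_i$ carries little energy at low frequencies.

**Lemma 4.3.** *Let $0<\gamma<1$ and $\theta=\frac2\pi\arctan(2\gamma)$. Then*
$$\|\Pi_\Omega l_i\|\le\sqrt2\,(\Omega s_i)^{1/4}e^{\gamma\Omega s_i/2}\,d_i^{\theta/2}\beta_i^{1-\theta/2}.$$

*Proof.* Let $F$ be the set where $\varphi_i$ and $\psi_i$ both vanish. Then $\|H\varphi_i\|_{L^2(F)}\le d_i$, and the complement of $F$ has measure $s_i$. Take $y=\gamma s_i$. Since $\mathcal P_y(x)$ decreases in $|x|$,
$$\mathcal P_y*\mathbf 1_F\ge1-\int_{-s_i/2}^{s_i/2}\mathcal P_y=\theta\quad\text{everywhere.}$$
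Lemma 4.2 gives $\|\mathcal P_y*\varphi_i\|\le\sqrt2\,d_i^\theta\beta_i^{1-\theta}$.

For $|\omega|\le1$ we have $|\hat\varphi_i(\omega)|=|\hat l_i(\omega)|\frac{\sin(\omega/2)}{\omega/2}\ge|\hat l_i(\omega)|/\sqrt2$. Plancherel's theorem then yields
$$\|\Pi_\Omega l_i\|\le2e^{\gamma\Omega s_i}d_i^\theta\beta_i^{1-\theta}.$$
Also $|\hat l_i|\le\sqrt{s_i}\,\|l_i\|$, so $\|\Pi_\Omega l_i\|\le\sqrt{\Omega s_i}\,\beta_i$. Take the geometric mean of the two bounds. ∎

On the other hand, many counters must carry such energy.

**Lemma 4.4.** *For every set $\mathcal I$ of indices,*
$$\frac{T\Omega}\pi\le1+|\mathcal I|+\Omega\sum_{i\notin\mathcal I}\|r_i\|\,\|\Pi_\Omega l_i\| .$$

*Proof.* Let $\mathcal V$ consist of the vectors in $\mathbb R^T$ that sum to zero and are orthogonal to $r_i$ for all $i\in\mathcal I$. Let $\Gamma$ be the orthogonal projection onto $\mathcal V$. The codimension of $\mathcal V$ in $\mathbb R^T$ is at most $1+|\mathcal I|$, so
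$$\operatorname{tr}(\Pi_\Omega\Gamma)\ge T\Omega/\pi-1-|\mathcal I|.$$

Let $(\nabla x)_t=x_t-x_{t-1}$ on $\ell_2(\mathbb Z)$. For $x\in\mathcal V$ we have $(Ax)_T=0$, and hence
$$x=\nabla Ax=\sum_{i\notin\mathcal I}\langle r_i,x\rangle\nabla l_i .$$
Thus $\operatorname{tr}(\Pi_\Omega\Gamma)=\sum_{i\notin\mathcal I}\langle\Pi_\Omega\nabla l_i,\Gamma r_i\rangle$. Since $|1-e^{-i\omega}|\le|\omega|$, we have $\|\Pi_\Omega\nabla l_i\|\le\Omega\|\Pi_\Omega l_i\|$. The Cauchy–Schwarz inequality completes the proof. ∎

**Finishing the proof of Theorem 1.2.** Fix $\gamma$ and $\theta$ as in Lemma 4.3, and set
$$\kappa=(1-\gamma)\frac\theta{2\gamma}\ln\frac1\varepsilon .$$
Apply Lemma 4.4 with $\mathcal I=\{i:\Omega s_i>\kappa\}$, divide by $\Omega^2$, and integrate over $1/T\le\Omega\le1$. We use Lemma 4.3 together with
$$\int_{\kappa/s}^\infty\frac{d\Omega}{\Omega^2}=\frac s\kappa,\qquad\int_0^{\kappa/s}(\Omega s)^{1/4}\frac{d\Omega}\Omega=4\kappa^{1/4}.$$
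The result is
$$\Lambda\le T+\frac1\kappa\sum_is_i+4\kappa^{1/4}e^{\gamma\kappa/2}\sum_id_i^{\theta/2}\beta_i^{2-\theta/2}.$$
By Hölder's inequality and (4), the last sum is at most $(2\varepsilon\Lambda)^{\theta/4}(8\Lambda)^{1-\theta/4}\le8\varepsilon^{\theta/4}\Lambda$. Since $e^{2\gamma\kappa}=\varepsilon^{-(1-\gamma)\theta}$, we conclude that
$$\operatorname{nnz}(L)+\operatorname{nnz}(R)\ge\sum_is_i\ge\kappa\Lambda\Big(1-\frac\pi{\ln T}-32\big(\kappa\varepsilon^{\gamma\theta}\big)^{1/4}\Big).$$
For fixed $\gamma$, the bracket tends to 1 as $T\to\infty$ and $\varepsilon\to0$, at any relative rates. Moreover $(1-\gamma)\theta/(2\gamma)\to2/\pi$ as $\gamma\to0$. Choosing first $\gamma$, and then $\varepsilon_0$ and $T_0$, proves the theorem. ∎

### 4.3 One sparse factor

With a dense $R$, Lemma 4.2 no longer constrains individual counters. We instead apply it to a linear combination of the rows of $R$.

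Let $\Sigma$ be the matrix that reverses time. Then $A=\Sigma A^\top\Sigma=(\Sigma R^\top)(L^\top\Sigma)$, which exchanges the roles of the factors and preserves (1). So we may assume that $\operatorname{nnz}(L)\le cT\ln T$.

Let $b$ be the power of two in $[24c,48c)$, and put $D=12800b^2$ and $W=8^D$. For a large enough constant $C$, the hypothesis on $T$ gives $T^{1/3}\ge W$.

**Choosing a scale.** Define $X:\mathbb R^T\to L^2(\mathbb R)$ by $Xv=\sum_i\langle l_i,v\rangle(H\psi_i-\varphi_i)$. If $f$ is the step function of $A^\top v$, then $f=\sum_i\langle l_i,v\rangle\psi_i$, and so
$$Hf=\sum_i\langle l_i,v\rangle\varphi_i+Xv. \tag{5}$$
By (4), the singular values of $X$ sum to at most $\sum_id_i\|l_i\|\le2\sqrt\varepsilon\,\Lambda\le\sqrt\varepsilon\,T\ln T$.

Make one list of the numbers $|\operatorname{supp}l_i|$ and the singular values of $X/\sqrt\varepsilon$. Its sum is at most $2cT\ln T$. For any $a\ge0$, the sum of $\min(K,a^2/K)$ over all powers of two $K$ is at most $4a$. The interval $[T^{1/3},T^{2/3}]$ contains at least $\frac13\ln T$ powers of two. One of them therefore satisfies
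$$\sum_{a\text{ in the list}}\min(K,a^2/K)\le24cT\le bT .$$

Fix this $K$. Call $l_i$ *long* if $|\operatorname{supp}l_i|>K$, and *short* otherwise. Use the singular value decomposition to write $X=X_1+X_2$, where $X_1$ has the singular values above $\sqrt\varepsilon K$. Then
$$\#\{\text{long columns}\}+\operatorname{rank}X_1\le\frac{bT}K,\qquad\sum_{\text{short}}|\operatorname{supp}l_i|^2\le bTK,\qquad\|X_2\|_F^2\le\varepsilon bTK. \tag{6}$$

**Choosing probes.** Let $q=K/(128b)$, which is an integer. Two time steps are *adjacent* if some short column is nonzero at both. A step is *heavy* if it is adjacent to more than $Dq=100bK$ steps, and *light* otherwise. By (6), at most $T/100$ steps are heavy.

Divide time into *blocks* of $4q$ consecutive steps, and group the blocks into *windows* of $W$ consecutive blocks. Ignore a final incomplete window. Independently for each block $k$, choose a uniform step $t_k$ in its first quarter, choose a uniform step $t_k'$ in its third quarter, and toss a fair coin. We call $t_k$ and $t_k'$ the *probes* of the block, and use the following terms.

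- A block is *active* if its coin shows heads and both of its probes are light.
- A step is *free* if it is light, lies in the fourth quarter of a block, and is adjacent to no probe of an active block.
- A block is *good* if it is active and its window contains at least $q$ free steps.

The next lemma is proved in Appendix B by a second-moment calculation.

**Lemma 4.5.** *With probability at least $1/7$, there are at least $T/(64q)=2bT/K$ good blocks.*

**Finishing the proof of Theorem 1.3.** Put $v_k=e_{t_k'}-e_{t_k}$. Then $\mathbb E\sum_k\|X_2v_k\|^2\le2\|X_2\|_F^2/q$. By Markov's inequality and (6), with probability at least $7/8$,
$$\sum_k\|X_2v_k\|^2\le16\varepsilon bTK/q .$$
Fix an outcome in which this event and the event of Lemma 4.5 both occur.

Consider the vectors $v=\sum_{k\text{ good}}a_kv_k$ that satisfy $X_1v=0$ and are orthogonal to all long columns. By (6), their coefficient vectors $(a_k)$ form a space of dimension at least $bT/K$. Averaging over an orthonormal basis of this space, we find such a $v$ with $\sum_ka_k^2=1$ and
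$$\|Xv\|^2=\|X_2v\|^2\le16\varepsilon K^2/q=(512b)^2\varepsilon q .$$
The step function of $A^\top v$ is $f=\sum_{k\text{ good}}a_k\mathbf 1_{(t_k,t_k']}$. These intervals have length at least $q$ and are at distance at least $q$ from each other. In particular $\|f\|^2\ge q$.

Let $F$ be the union of the intervals $(t-1,t]$ over all free $t$. Then $f$ vanishes on $F$. If $\langle l_i,v\rangle\ne0$, then $l_i$ is short and is nonzero at a probe of an active block, so $\varphi_i$ vanishes on $F$ too. By (5),
$$\|Hf\|_{L^2(F)}\le\|Xv\|\le512b\sqrt\varepsilon\,\|f\| .$$

Take $y=q/20$ and $F'=\{f\ne0\}$. Each point of $F'$ lies in a window of length $4Wq$ that meets $F$ in measure at least $q$. So on $F'$,
$$\mathcal P_y*\mathbf 1_F\ge\frac{qy}{\pi(16W^2q^2+y^2)}\ge\theta:=\frac1{1100W^2}.$$
Lemma 4.2 now gives $\|\mathcal P_y*f\|_{L^2(F')}\le2(512b\sqrt\varepsilon)^\theta\|f\|$.

For a bound in the other direction, note that $\langle f(\cdot-x),f\rangle\ge\frac12\|f\|^2$ when $|x|\le q/2$. The mass of $\mathcal P_y$ outside this range is at most $\frac1{5\pi}<\frac1{15}$. Therefore
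$$\|\mathcal P_y*f\|_{L^2(F')}\,\|f\|\ge\langle\mathcal P_y*f,f\rangle\ge\Big(\frac{14}{15}\cdot\frac12-\frac1{15}\Big)\|f\|^2=\frac25\|f\|^2 .$$
Comparing the two bounds gives $512b\sqrt\varepsilon\ge5^{-1/\theta}$. Since $1/\theta=\exp(O(c^2))$, the theorem follows. ∎

## 5 Conclusion and discussion

Sparsity does not account for the factor of five between the smooth binary mechanism and the dense mechanisms. With $O(\log T)$ nonzeros per row and column, every leading constant above the optimal one can be reached. The optimal constant itself cannot. At sparsity $c\ln T$ with $c$ a large constant, the least relative excess error is $e^{-\Theta(c)}$ as $T\to\infty$.

Two quantitative questions remain open. One is the constant in this exponent. The other is the true rate when only one factor is sparse, which our results place between $\exp(-\exp(O(c^2)))$ and $\exp(-\Omega(c))$.

## A Proof of Lemma 3.1

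Let $\alpha=|u|^2$ and $Y\sim\operatorname{Bin}(m,\alpha)$.

*Part 1.* We have $g(z)=\Pr[Y\le m/4]$ and $g(-z)=\Pr[Y\ge3m/4]$, and these events are disjoint. The other two bounds are Markov's inequality for $m-Y$ and for $Y$.

*Part 2.* If $\alpha\ge1/2$, Hoeffding's inequality gives $g\le e^{-m/8}=\eta^2$. If $\alpha\le1/2$, then $|u|^m\le2^{-m/2}\le\eta$ and $g(-z)\le\eta^2$. This proves the first two bounds.

For the third, use $|v|^m\le e^{-m\alpha/2}$, which suffices when $\alpha\ge1/4$. When $\alpha<1/4$, Hoeffding's inequality gives
$$\sqrt{1-g}\,|v|^m\le e^{-m(1/4-\alpha)^2-m\alpha/2}=e^{-m(1/16+\alpha^2)}\le\eta .$$

*Part 3.* The absolute values of the Taylor coefficients of $\sqrt{1-u}$ beyond degree $m$ sum to $\binom{2m}m4^{-m}$. This is at most $1/4$ for $m\ge5$. Hence $|\sigma-\sqrt v|\le|u|^{m+1}/4$, and
$$|\sigma|\le(1-\alpha)^{1/4}+\alpha/4\le1 .$$
Multiplying the first estimate by $|\sigma+\sqrt v|\le2$ bounds $|v-\sigma^2|$.

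The Taylor coefficients $b_k$ of $(1-v)^{-1/2}$ are positive and decreasing. Write $\tau^2=\sum_kc_kv^k$. For $k\le m$ we have $c_k=1$. For $k\ge m$ we have $c_k=\sum_{j=k-m}^mb_jb_{k-j}$, which is nonincreasing in $k$ and vanishes for $k>2m$. So
$$1-u\tau^2=1-(1-v)\tau^2=\sum_{k>m}(c_{k-1}-c_k)v^k$$
has nonnegative coefficients that sum to 1. Its modulus is at most $|v|^{m+1}$. ∎

## B Proof of Lemma 4.5

Let $n_0$ be the number of blocks in complete windows. Since $4Wq\le WK\le T$, we have $n_0\ge T/(8q)$.

Call a light step in a fourth quarter a *candidate*. For a fixed candidate, let $\pi_k$ be the probability that block $k$ is active and has a probe adjacent to it. Then $\pi_k\le1/2$ and $\sum_k\pi_k\le D/2$. The candidate is therefore free with probability
$$\prod_k(1-\pi_k)\ge4^{-\sum_k\pi_k}\ge2^{-D}.$$

Fix a window with at least $Wq/2$ candidates, and let $Y$ count its free steps. Then $\mathbb EY\ge2^{-D}Wq/2\ge2q$. Let $m_t$ be the number of candidates in this window that are adjacent to step $t$. We have $m_t\le Dq$ for light $t$, and $\sum_tm_t\le Wq\cdot Dq$.

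For each block $k$, in any window, let $Y_k$ be the value of $Y$ when block $k$ is made inactive. It does not depend on the random choices of block $k$. Also $0\le Y_k-Y\le m_{t_k}+m_{t_k'}$, and $Y_k=Y$ unless block $k$ is active. The Efron–Stein inequality gives
$$\operatorname{Var}Y\le\sum_k\mathbb E(Y_k-Y)^2\le\frac1q\sum_{t\text{ light}}m_t^2\le WD^2q^2 .$$
By Chebyshev's inequality,
$$\Pr[Y<q]\le\frac{4\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac{16D^24^D}W=16D^22^{-D}\le0.01 .$$

A block that is not good fails for at least one of four reasons.

1. Its coin shows tails. This affects $0.5n_0$ blocks in expectation.
2. It has a heavy probe. This affects at most $T/(100q)\le0.08n_0$ blocks in expectation.
3. Its window has fewer than $Wq/2$ candidates. Such a window has more than $Wq/2$ heavy steps, so this affects at most $T/(50q)\le0.16n_0$ blocks.
4. Its window has enough candidates but fewer than $q$ free steps. This affects at most $0.01n_0$ blocks in expectation.

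The number of good blocks thus has mean at least $n_0/4$, and it never exceeds $n_0$. It is therefore at least $n_0/8\ge T/(64q)$ with probability at least $1/7$. ∎
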